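# A Sharp Diagonal-Dominance Threshold for Quadratic Programs with On-Off Constraints and Random Fixed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex quadratic programs whose only constraints are the on-off constraints $0\le x\le z$, $z\in\{0,1\}^n$. The matrix $Q$ and the linear costs are chosen by an adversary. The fixed costs of the binary variables are independent, with densities at most $\phi$. Suppose that the diagonal entries of $Q$ lie in $[\mu,\Lambda]$ and its off-diagonal absolute row sums are at most $r$, where $\mu,\Lambda,r,\phi$ are constants. If $r(1/\mu+2\phi)<1$, we find an exact optimum with probability $1-\eta$ in time polynomial in the input size and $1/\eta$, whatever the sparsity pattern and signs of $Q$. If $r(1/\mu+2\phi)>1$, no such algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under a smaller bound on $r$, still independent of $n$, the algorithm also handles matrices close to block-diagonal with blocks of fixed size. For unconstrained binary quadratic programs the threshold is $2r\phi=1$.

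## 1 Introduction

Let $N=\{1,\dots,n\}$ and let $Q$ be positive definite. We study the mixed integer quadratic program

$$\min\{x^TQx+c^Tx+f^Tz \mid 0\le x\le z,\ z\in\{0,1\}^n\}, \tag{1}$$

in which $z_j$ switches on $x_j$ at the fixed cost $f_j$. This structure occurs in portfolio selection, sparse regression, and control with setup costs.

When $Q$ is diagonal, (1) separates by coordinates and the perspective reformulation [9] is exact. Jeon, Linderoth and Miller [12] extract a $2\times2$ block-diagonal matrix from a general $Q$ and strengthen each block with second-order cone inequalities. Convex hulls for two variables have since been described in several forms [1, 11]. The experiments in [12] suggest that block extraction pays off when $Q$ is close to block-diagonal. This raises a question about the problem itself, whichever relaxation is used: how close to block-diagonal must $Q$ be for (1) to become tractable?

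In the worst case no fixed distance is small enough. The fixed costs can be tuned to leave every variable nearly indifferent, and then arbitrarily weak interactions decide the optimum. Exact algorithms for (1) and its variants have therefore used other structure, such as a sign pattern that yields submodularity [2], or a support graph that is a tree [6] or has small treewidth and slow volume growth [7]. Fattahi and Gómez [8] obtain convexifications that are exact in a probabilistic sense, using the decay of inverse submatrices of $Q$ away from the diagonal.

Random costs are a natural way to exclude such tuning. Beier and Vöcking [3] tie polynomial smoothed complexity under very small noise to pseudopolynomial solvability, so for strongly NP-hard problems one should expect to need substantial noise. The closest earlier work is that of Gamarnik, Goldberg and Weber [10]. They use correlation decay to compute near-optimal solutions of discrete problems with random costs and weak interactions on graphs of bounded degree. Their recursion explores neighborhoods in the graph, and at logarithmic depth this takes superpolynomial time when the graph is dense.

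We work in the following model. The set $N$ is partitioned into blocks of size at most $k$. Write $Q=B+R$, where $B$ consists of the diagonal blocks and $R$ of the remaining entries, and assume

$$\mu I\preceq B\preceq\Lambda I,\qquad \sum_{j\in N}|R_{ij}|\le r\quad\forall i\in N. \tag{2}$$

The data $Q$ and $c$ are rational and otherwise arbitrary. The costs $f_j$ are independent, and each has a density bounded by $\phi$. Their integer parts belong to the input, and their binary digits are read on demand. The parameters $k,\mu,\Lambda,r,\phi$ are fixed positive rationals.

We show that an exact optimum of (1) can be found with high probability in polynomial time whenever

$$kr\Big(\frac1\mu+2^k\chi^2\phi\Big)<1,\qquad \chi\stackrel{\rm def}{=}1+\frac{2(k-1)\Lambda}{\mu}. \tag{3}$$

The condition does not involve $n$, and $Q$ may be completely dense with arbitrary signs. For $k=1$ it reads

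$$r\Big(\frac1\mu+2\phi\Big)<1. \tag{4}$$

We also show that (4) is sharp: when the left side exceeds one, such an algorithm would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. The two results are analogous to the threshold of Weitz [18] and Sly [17] for counting independent sets.

The algorithm admits the variables one at a time. Below the threshold, each new variable changes only $O(\log n)$ indicators of the optimum, with high probability. The intuition is that of a subcritical cascade, familiar from random-field Ising models [16] and threshold models of influence [13]. Here, however, groups of variables can move together even though no single member would. A dense problem also has $n^{\Theta(\log n)}$ sets of the relevant size. We reduce these to a polynomial list by comparing the cost of changing a set with the total weight of its spanning trees.

Section 2 bounds the interactions between indicators and proves that the optimum changes little at each step. Section 3 constructs the list and gives the algorithm. Section 4 proves the matching hardness result.

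## 2 Properties of the Value Function

Eliminating the continuous variables turns (1) into the minimization over $\{0,1\}^n$ of

$$F(z)\stackrel{\rm def}{=}h(z)+f^Tz,\qquad h(z)\stackrel{\rm def}{=}\min\{x^TQx+c^Tx\mid 0\le x\le z\}.$$

The function $h$ can be evaluated in polynomial time [14]. Almost surely $F$ takes distinct values at distinct points, and we assume this throughout.

### 2.1 Interactions Between Indicators

For $i\ne j$, let $z^{ab}$ be $z$ with $(z_i,z_j)$ replaced by $(a,b)$, and put

$$\partial_{ij}h(z)=h(z^{11})-h(z^{10})-h(z^{01})+h(z^{00}).$$

Let $w^+_{ij},w^-_{ij}\ge0$ be the smallest numbers with $-w^-_{ij}\le\partial_{ij}h(z)\le w^+_{ij}$ for all $z$. For a matrix $w$ and disjoint sets $S,S'$, write $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$. All that we will need from $h$ is a known symmetric rational matrix $w$, and positive constants $W,W_0$, such that

$$w_{ij}\ge w^+_{ij}+w^-_{ij},\qquad \sum_{j\ne i}w_{ij}\le W\ \ \forall i,\qquad w(D,N\setminus D)\le W_0\ \text{ for every block } D. \tag{5}$$

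**Proposition 2.1.** *Suppose that (2) holds and $kr<\mu$. A matrix $w$ satisfying (5) can be computed in polynomial time, with*

$$W_0=\frac{2k\chi^2r}{1-kr/\mu},\qquad W=W_0+4(k-1)\Lambda.$$

*Proof.* For $\Gamma\subseteq N$, let $Q_\Gamma^{-1}$ be the inverse of the principal submatrix on $\Gamma$, padded with zeros. Let $\Sigma^\Gamma=Q-QQ_\Gamma^{-1}Q$ be the Schur complement.

Fix $i\ne j$ and all other indicators. Let $H(u,v)$ be the optimal value when the upper bounds on $x_i,x_j$ are $u,v\in[0,1]$. Since $Q\succ0$, the minimizer $x$ is continuous and piecewise affine in $(u,v)$. In the open square the multipliers of these two bounds are unique. Hence $H$ is differentiable there, and $\partial H/\partial u=\min\{0,2(Qx)_i+c_i\}$ is continuous and piecewise affine.

Consider a two-dimensional piece on which the active bounds do not change, and let $\Gamma$ index the variables strictly between their bounds. Eliminating $x_\Gamma$ shows that $\partial^2H/\partial u\partial v$ equals $2\Sigma^\Gamma_{ij}$ if $x_i=u$ and $x_j=v$, and equals zero otherwise. Integrating over the square gives

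$$\partial_{ij}h(z)\in\operatorname{conv}\big(\{0\}\cup\{2\Sigma_{ij}^\Gamma\mid i,j\notin\Gamma\}\big). \tag{6}$$

Since $0\preceq\Sigma^\Gamma\preceq Q$, we have $|\Sigma^\Gamma_{ij}|\le\Lambda$. For $i,j$ in the same block we may therefore take $w_{ij}=4\Lambda$.

For the other pairs, put $G=B_\Gamma^{-1}$ and $P=I-GB$. Both matrices are block-diagonal. If $x$ vanishes on $\Gamma$, then $Px$ agrees with $x$ outside $\Gamma$, and $BPx$ vanishes on $\Gamma$. Minimizing $(Px+y)^TQ(Px+y)$ over vectors $y$ supported on $\Gamma$ thus gives

$$x^T\Sigma^\Gamma x=(Px)^T(B+R-RQ_\Gamma^{-1}R)(Px).$$

Moreover $Q_\Gamma^{-1}=\sum_{q\ge0}(-GR)^qG$. So for $i,j\notin\Gamma$ in different blocks,

$$\Sigma^\Gamma_{ij}=\sum_{q\ge0}(-1)^q\big[P^TR(GR)^qP\big]_{ij}. \tag{7}$$

Define the *width* of a quantity depending on $\Gamma$ as the length of the smallest interval that contains zero and all its values. Width is subadditive and submultiplicative. Let $J$ be the block-diagonal matrix whose blocks consist of ones.

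Since $0\preceq G\preceq I/\mu$, the diagonal entries of $G$ lie in $[0,1/\mu]$ and the others have absolute value at most $1/(2\mu)$. The widths of the entries of $G$ are therefore bounded by $\hat G=J/\mu$. The diagonal entries of $P$ are zero or one, and the others have absolute value at most $\Lambda/\mu$. Their widths are bounded by $\hat P=I+(2\Lambda/\mu)(J-I)$.

By (6) and (7), for $i,j$ in different blocks we may take $w_{ij}$ from the symmetric matrix

$$2\hat P\,|R|\,(I-\hat G|R|)^{-1}\hat P,$$

where $|R|$ is the entrywise absolute value. Its row sums are at most $2\chi^2r/(1-kr/\mu)$, which gives (5). □

With this value of $W_0$, condition (3) is equivalent to

$$\gamma\stackrel{\rm def}{=}2^{k-1}\phi W_0<1. \tag{8}$$

From now through Theorem 3.1, $h$ may be any function on $\{0,1\}^n$ that satisfies (5) and (8). The bounds $w^\pm$ remain valid when some variables are fixed, and we use the same numbers for all such restrictions of $h$.

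Let $z\oplus S$ be $z$ with the coordinates in $S$ flipped, and let $\Delta_z(S)=F(z\oplus S)-F(z)$. Put $w^z_{ij}=w^-_{ij}$ if $z_i=z_j$, and $w^z_{ij}=w^+_{ij}$ otherwise. For disjoint $S,S'$, the difference $\Delta_z(S\cup S')-\Delta_z(S)-\Delta_z(S')$ telescopes into one term $(1-2z_i)(1-2z_j)\partial_{ij}h(\cdot)$ for each $i\in S$ and $j\in S'$. Hence

$$\Delta_z(S\cup S')\ge\Delta_z(S)+\Delta_z(S')-w^z(S,S'). \tag{9}$$

### 2.2 Stability of the Optimal Solution

A *load* is a nonnegative vector $g=(g_j^0,g_j^1)_{j\in N}$, and $|g|$ is the sum of its entries. One should read $g_j^b$ as an incentive for variable $j$ to leave the value $b$. A union of blocks $U$ is *closed* for $(z,g)$ if

$$\Delta_z(S)\ge\sum_{j\in S}g_j^{z_j}+w^z(S,U)\qquad\forall S\subseteq N\setminus U. \tag{10}$$

Thus no set outside $U$ gains from flipping under the load, whatever happens inside $U$.

The set $N$ is always closed. Let $\nu_z(g)$ be the least number of blocks in a closed set, and write $\nu(g)$ for $\nu_z(g)$ when $z$ is the minimizer of $F$. These quantities are nondecreasing in $g$, and $\nu(0)=0$. Theorem 2.1 shows that $\nu(g)$ has an exponential tail throughout the range $\gamma<1$.

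**Theorem 2.1.** *Assume (5) and (8). Let $\theta=\gamma-1-\ln\gamma>0$ and $\kappa=(1-\gamma)/W_0$. For all deterministic loads $g\le g'$,*

$$\mathbb E\big[e^{\theta\nu(g')}-e^{\theta\nu(g)}\big]\le e^{\kappa|g'|}-e^{\kappa|g|}. \tag{11}$$

*In particular, $\mathbb E\,e^{\theta\nu(g)}\le e^{\kappa|g|}$.*

*Proof.* We use induction on the number of blocks. With no blocks there is nothing to prove. Both sides of (11) telescope, so we may assume that $g'$ is obtained by adding $\tau$ to a single entry $g_j^b$. Let $D$ be the block containing $j$.

For $\sigma\in\{0,1\}^D$, let $z^\sigma$ minimize $F$ subject to $z_D=\sigma$. This point depends only on the costs outside $D$. The minimizer of $F$ is one of the $z^\sigma$, and the entry $g_j^b$ matters only if $\sigma_j=b$. Therefore

$$e^{\theta\nu(g')}-e^{\theta\nu(g)}\le\sum_{\sigma:\,\sigma_j=b}\big(e^{\theta\nu_{z^\sigma}(g')}-e^{\theta\nu_{z^\sigma}(g)}\big). \tag{12}$$

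The sum has at most $2^{k-1}$ terms, all nonnegative.

Fix one such $\sigma$. Let $\bar\nu$ be the function $\nu$ of the reduced problem on $N\setminus D$ in which $z_D=\sigma$, and let $\bar g$ be the restriction of $g$ to $N\setminus D$. Define a load $d$ on $N\setminus D$ by

$$d_l^{a}=\sum_{i\in D:\,\sigma_i=a}w^-_{il}+\sum_{i\in D:\,\sigma_i\ne a}w^+_{il}.$$

By (5), $|d|\le W_0$. If $U$ is closed for $(z^\sigma,g)$, then $U\setminus D$ is closed for $\bar g$ in the reduced problem. If $U$ is closed for $\bar g+d$ in the reduced problem, then $U\cup D$ is closed for $(z^\sigma,g)$. Hence

$$\bar\nu(\bar g)\le\nu_{z^\sigma}(g)\le1+\bar\nu(\bar g+d). \tag{13}$$

Neither bound depends on the costs or loads in $D$.

Now condition on all costs except $f_j$. In (10) with $z=z^\sigma$, the numbers $f_j$ and $g_j^b$ appear only through $y=g_j^b-(1-2b)f_j$. The term of (12) indexed by $\sigma$ therefore equals $\psi(y+\tau)-\psi(y)$ for a nondecreasing function $\psi$. By (13),

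$$\sup\psi-\inf\psi\le Y\stackrel{\rm def}{=}e^{\theta(1+\bar\nu(\bar g+d))}-e^{\theta\bar\nu(\bar g)}.$$

The density of $y$ is at most $\phi$, so the conditional expectation of this term is at most

$$\phi\int_{\mathbb R}\big(\psi(y+\tau)-\psi(y)\big)\,dy=\phi\tau(\sup\psi-\inf\psi)\le\phi\tau Y.$$

The induction hypothesis, applied to the reduced problem, gives

$$\begin{aligned}\mathbb E\,Y&=e^\theta\,\mathbb E\big[e^{\theta\bar\nu(\bar g+d)}-e^{\theta\bar\nu(\bar g)}\big]+(e^\theta-1)\,\mathbb E\,e^{\theta\bar\nu(\bar g)}\\ &\le e^{\kappa|\bar g|}\big(e^{\theta+\kappa|d|}-1\big)\le e^{\kappa|g|}\big(1/\gamma-1\big).\end{aligned}$$

Summing over $\sigma$, the left side of (11) is at most

$$2^{k-1}\phi\tau(1/\gamma-1)e^{\kappa|g|}=\kappa\tau e^{\kappa|g|}\le e^{\kappa(|g|+\tau)}-e^{\kappa|g|}.$$

This proves (11). The last assertion follows by comparing with the zero load. □

We apply the theorem to a sequence of growing problems. Let $z^t$ minimize $F$ subject to $z_i=0$ for $i>t$, so that $z^0=0$ and $z^n$ is the desired optimum. Let $A_t$ be the set on which $z^{t-1}$ and $z^t$ differ. If $A_t$ is nonempty, its largest element is $t$.

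**Corollary 2.1.** *Let $z=z^{t-1}$. Then*

$$0\le\Delta_z(S)\le w(S,A_t\setminus S)\qquad\forall S\subseteq A_t\setminus\{t\}, \tag{14}$$

*and for every $s\ge1$,*

$$\Pr(|A_t|>s)\le e^{\kappa W-\theta(s-1)/k}. \tag{15}$$

*Proof.* The first inequality in (14) is the optimality of $z^{t-1}$. The optimality of $z^t$ gives $\Delta_z(A_t)\le\Delta_z(A_t\setminus S)$, and (9) then gives the second.

For (15), consider the problem on $\{1,\dots,t-1\}$, with the blocks restricted to this set. Give it the load $g_j^0=w^-_{tj}$, $g_j^1=w^+_{tj}$. Then $|g|\le W$ and $g_j^{z_j}=w^z_{tj}$. Let $U$ be closed for $(z,g)$ and let $S=A_t\setminus(U\cup\{t\})$. By (9) and (10),

$$\Delta_z(A_t)\ge\Delta_z(A_t\setminus S)+\Delta_z(S)-w^z(S,U\cup\{t\})\ge\Delta_z(A_t\setminus S).$$

Since $z^t$ is the unique optimum, $S$ is empty. Hence $|A_t|\le1+k\nu(g)$, and (15) follows from Theorem 2.1 and Markov's inequality. □

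## 3 Finding the Optimal Solution

By (15), it suffices to look for $A_t$ among sets of size at most $s=O(\log n)$. By (14), the cost of flipping any part of $A_t\setminus\{t\}$ lies in a window determined by its ties to the rest of $A_t$. We turn this into a test that few sets pass, and show that $A_t$ can be assembled through sets that pass it.

Throughout this section we add $1/n$ to every off-diagonal entry of $w$ and regard the entries as edge weights of the complete graph on $N$. The weighted degrees are at most $W+1$, and (14) remains valid.

### 3.1 Connectivity and Spanning Trees

We use the strong components of Benczúr and Karger [4]. A set $K$ is *$\lambda$-connected* if $w(S,K\setminus S)\ge\lambda$ for every nonempty proper subset $S$ of $K$. The union of two intersecting $\lambda$-connected sets is $\lambda$-connected, so the maximal $\lambda$-connected subsets of any set partition it.

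Put $\lambda_\ell=2^{-\ell}(W+2)$, and let $L=O(\log n)$ be the first index with $\lambda_L\le1/n$. Let $\mathcal P_\ell(S)$ be the partition of $S$ into maximal $\lambda_\ell$-connected subsets. These partitions become coarser as $\ell$ grows, from singletons at $\ell=0$ to $\{S\}$ at $\ell=L$. The following facts are standard.

**Lemma 3.1.**

(a) *If $U$ is a union of parts of $\mathcal P_\ell(S)$, then for $q\le\ell$ the parts of $\mathcal P_q(U)$ are the parts of $\mathcal P_q(S)$ contained in $U$.*

(b) *The edges joining different parts of $\mathcal P_\ell(S)$ have total weight at most $\lambda_\ell(|\mathcal P_\ell(S)|-1)$.*

*Proof.* Whether a set is $\lambda$-connected depends only on the edges inside it, which gives (a). If $\mathcal P_\ell(S)$ has more than one part, then $S$ has a cut of weight less than $\lambda_\ell$. This cut splits no part, and (b) follows by induction on its two sides. □

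The same recursion computes $\mathcal P_\ell(S)$ by minimum cuts.

For a weighted graph $H$, let $T(H)$ be the sum, over its spanning trees, of the product of their edge weights. This is a determinant by the matrix-tree theorem. We write $T(S)$ for the graph induced on $S$, so $T(S)=1$ for a singleton. If $S$ is partitioned into $K_1,\dots,K_p$ and $H$ is obtained by contracting the parts, then

$$T(S)\ge T(H)\prod_{a=1}^pT(K_a), \tag{16}$$

because the right side counts the spanning trees in which every part is connected.

**Proposition 3.1** (Ok and Thomassen [15]). *A $\lambda$-edge-connected multigraph on $p$ vertices has at least $p(\lambda/2)^{p-1}$ spanning trees.*

Clearing denominators shows that $T(H)\ge(\lambda/2)^{p-1}$ for every $\lambda$-connected graph $H$ on $p$ vertices, when $\lambda$ and the weights are rational.

### 3.2 Admissible Sets

Fix a stage $t$ and a size bound $s$, and write $\Delta=\Delta_{z^{t-1}}$. For a nonempty set $S\subseteq\{1,\dots,t\}$, let $S^-=S\setminus\{\max S\}$.

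Given a level $m\in\{1,\dots,L\}$ and an element $i\in S^-$, let $\ell_i$ be the largest $\ell\in\{1,\dots,m\}$ such that $i$ is the largest element of its part in $\mathcal P_{\ell-1}(S)$. Let $K_i$ be that part. Since $\max K_i=i<t$, we have $\Delta(K_i)\ge0$.

We call $S$ *admissible* if $|S|\le s$ and, for some level $m$,

$$\prod_{i\in S^-}\lambda_{\ell_i}\le36^s\,T(S), \tag{17a}$$

$$\sum_{i\in S^-}\frac{\Delta(K_i)}{\lambda_{\ell_i}}\le8s. \tag{17b}$$

Singletons are admissible, and admissibility can be tested in polynomial time once $z^{t-1}$ is known. Lemma 3.2 shows that admissible sets are rare.

**Lemma 3.2.** *The expected number of admissible sets is at most $nLC^s$, where $C$ depends only on $\phi$ and $W$.*

*Proof.* Condition (17a) does not involve $f$. Fix $S$ and $m$ that satisfy it, and let $q=|S|-1$. Condition on the costs outside $S^-$. The point $z^{t-1}$ is then determined by its restriction to $S^-$, which leaves $2^q$ possibilities $z$.

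For each possibility, the map $(f_i)_{i\in S^-}\mapsto(\Delta_z(K_i))_{i\in S^-}$ is affine. Since $\max K_i=i$, its matrix is triangular with diagonal entries $\pm1$. The image vector therefore has density at most $\phi^q$. Nonnegativity and (17b) confine it to a simplex of volume $\frac{(8s)^q}{q!}\prod_i\lambda_{\ell_i}$. So (17b) holds with probability at most

$$(2\phi)^q\,\frac{(8s)^q}{q!}\prod_{i\in S^-}\lambda_{\ell_i}\le(2\phi)^q(36e^8)^s\,T(S).$$

Every tree with $q$ edges on a subset of $N$ is an image of one of at most $4^q$ rooted plane trees. Choosing the image of the root, and then of each child in turn, shows that the images of one plane tree have total weight at most $n(W+1)^q$. Hence

$$\sum_{|S|=q+1}T(S)\le n\big(4(W+1)\big)^q.$$

Summing over $q<s$ and over the $L$ levels completes the proof. □

Let $\mathcal L_t$ be the smallest family that contains the singletons of $\{1,\dots,t\}$ and contains every admissible union of two of its members. It can be generated in time polynomial in its size and the input size. Lemma 3.3 shows that it contains the set we need.

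**Lemma 3.3.** *If $1\le|A_t|\le s$, then $A_t\in\mathcal L_t$.*

*Proof.* Write $A=A_t$, and let $\ell_i,K_i$ be defined from the set $A$ and the level $L$. We first establish two estimates.

Let $X_\ell$ be the total weight between different parts of $\mathcal P_\ell(A)$, and let $p_\ell=|\mathcal P_{\ell-1}(A)|-|\mathcal P_\ell(A)|$. Applying Lemma 3.1 inside each part of $\mathcal P_\ell(A)$ gives $X_{\ell-1}-X_\ell\le2\lambda_\ell p_\ell$. Also $X_L=0$. The sets $K_i$ with $\ell_i=\ell$ are distinct parts of $\mathcal P_{\ell-1}(A)$. By (14),

$$\sum_{i\in A^-}\frac{\Delta(K_i)}{\lambda_{\ell_i}}\le\sum_{\ell=1}^L\frac{2X_{\ell-1}}{\lambda_\ell}\le4\sum_{q=1}^Lp_q\sum_{\ell\le q}\frac{\lambda_q}{\lambda_\ell}\le8(|A|-1). \tag{18}$$

Next, every part $K$ of every $\mathcal P_m(A)$ satisfies

$$T(K)\ge\prod_{i\in K^-}\frac{\lambda_{\ell_i}}2. \tag{19}$$

This is trivial for $m=0$. For $m\ge1$, call the parts of $\mathcal P_{m-1}(A)$ inside $K$ its *children*, and suppose there are $p$ of them. Contracting the children gives a $\lambda_m$-connected graph $H$ on $p$ vertices. The maxima of the children, other than $\max K$, are exactly the $p-1$ elements of $K^-$ with $\ell_i=m$. So (19) follows by induction from (16) and Proposition 3.1.

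We now show by induction on $m$ that every part of $\mathcal P_m(A)$ belongs to $\mathcal L_t$. The case $m=0$ holds by definition, and $m=L$ is the lemma. Take $K$, $H$ and $p$ as above, and write $\lambda=\lambda_m$. It suffices to order the children so that the union of each initial segment is admissible.

Draw a spanning tree of $H$ with probability proportional to its weight. A nonempty vertex set $V$ is connected in this tree with probability

$$\frac{T(H[V])\,T(H/V)}{T(H)},$$

where $H[V]$ is the induced graph and $H/V$ is obtained by contracting $V$. There are fewer than $2^p$ nonempty vertex sets. By the union bound, there is a spanning tree in which every connected set has probability at least $2^{-p}$ of being connected. Order the vertices so that each initial segment is connected in that tree.

Let $V$ be an initial segment. By Lemma 3.1(b), the degrees of $H$ sum to at most $4\lambda p$. Rooting the spanning trees of $H/V$ at the contracted vertex and using $y\le e^{y/e}$, we get

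$$T(H/V)\le\prod_{v\notin V}\deg_H(v)\le\lambda^{p-|V|}e^{4p/e}.$$

Since $T(H)\ge(\lambda/2)^{p-1}$ and $4e^{4/e}<18$, it follows that

$$T(H[V])\ge18^{-p}\lambda^{|V|-1}. \tag{20}$$

Let $U$ be the union of the children in $V$. No element $i\in U^-$ is the largest element of $K$, so $\ell_i\le m$. By Lemma 3.1(a), the set $U$ with level $m$ therefore defines the same $\ell_i$ and $K_i$ as $A$ does with level $L$. Condition (17b) for $U$ follows from (18), whose terms are nonnegative. Finally, combining (16), (20), and (19) for the children gives

$$T(U)\ge18^{-s}\,2^{-s}\prod_{i\in U^-}\lambda_{\ell_i},$$

which is (17a). □

### 3.3 The Algorithm

The preceding results combine into an algorithm for general functions of binary variables.

**Theorem 3.1.** *Fix $k,\phi,W,W_0$ with $2^{k-1}\phi W_0<1$. Let $h:\{0,1\}^n\to\mathbb Q$ be given by an oracle, together with a matrix $w$ that satisfies (5) for blocks of size at most $k$. Let the $f_j$ be independent with densities at most $\phi$. For every $\eta\in(0,1)$, a deterministic algorithm finds the minimizer of $h(z)+f^Tz$ with probability at least $1-\eta$ over $f$. Its running time is polynomial in $n$, $1/\eta$, and the encoding lengths of $w$, the values of $h$, and the integer parts of $f$.*

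*Proof.* Choose $s=O(\log(n/\eta)+1)$ so that the right side of (15) is at most $\eta/(3n)$. Put $M=3n^2LC^s/\eta$, which is polynomial in $n/\eta$. Start from $z=0$, and for $t=1,\dots,n$ do the following.

1. Generate $\mathcal L_t$, using the current $z$ in place of $z^{t-1}$. Stop with failure if the list grows beyond $M$ sets.
2. Replace $z$ by the best of $z$ and the points $z\oplus S$, $S\in\mathcal L_t$.

By (15), Lemma 3.2 and Markov's inequality, with probability at least $1-2\eta/3$ every stage has $|A_t|\le s$ and at most $M$ admissible sets. On this event, Lemma 3.3 and induction show that $z=z^t$ after stage $t$.

It remains to bound the precision. The algorithm uses $f$ only to compare linear forms in $f$ with rational numbers, and at most $2^{O(n)}$ different comparisons are possible. Each form has coefficients of size $O(n^2)$, and at least one coefficient has absolute value at least $1/\lambda_0$. In (17b), this is the coefficient of the largest index in $S^-$. With probability at least $1-\eta/3$, no comparison is within $2^{-O(n)}\eta$ of a tie. Then $O(n+\log(1/\eta))$ digits of each $f_j$ decide all of them. □

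**Theorem 3.2.** *Fix $k,\mu,\Lambda,r,\phi$ satisfying (3). Let $Q$ satisfy (2) for a given partition into blocks of size at most $k$, let $c$ be arbitrary, and let the $f_j$ be independent with densities at most $\phi$. Then an optimal solution of (1) can be found with probability at least $1-\eta$, in time polynomial in the input size and $1/\eta$.*

*Proof.* Condition (3) implies $kr<\mu$, so Proposition 2.1 supplies a matrix $w$ satisfying (5) and (8). Theorem 3.1 gives the optimal $z$, and one convex quadratic program gives $x$. □

Imposing $x=z$ in (1) gives the binary quadratic program

$$\min\{z^TQz+c^Tz+f^Tz\mid z\in\{0,1\}^n\}. \tag{21}$$

Here $\partial_{ij}h=2Q_{ij}$, so Theorem 3.1 applies with $k=1$, $w_{ij}=2|Q_{ij}|$ and $W=W_0=2r$. Convexity is not needed.

**Corollary 3.1.** *Fix $r,\phi$ with $2r\phi<1$. The conclusion of Theorem 3.2 holds for (21), with the same assumption on $f$, for every rational symmetric $Q$ whose off-diagonal absolute row sums are at most $r$.*

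## 4 Tightness of the Threshold

We now show that neither (4) nor the condition of Corollary 3.1 can be relaxed to a larger constant. Above the threshold, a large group of mutually attracting variables has two equally good states, and these can represent the two sides of a cut. Encoding a cut by the phases of a gadget is the idea behind the reduction of Sly [17].

We use the following consequence of a theorem of Berman and Karpinski [5]. There is a constant $\delta_0>0$ such that, for graphs $G$ with $m$ vertices and maximum degree three, it is NP-hard to estimate the maximum cut size $\operatorname{mc}(G)$ within $\delta_0m$.

**Theorem 4.1.** *Fix positive rationals $\mu,r,\phi$ with $r(1/\mu+2\phi)>1$, and let the $f_j$ be independent and uniform on $[\mu-1/\phi,\mu]$. Suppose that a randomized polynomial-time algorithm solves (1) with probability at least $3/4$, for every rational $c$ and every rational $Q\succ0$ with $Q_{ii}=\mu$ and $\sum_{j\ne i}|Q_{ij}|\le r$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. If $2r\phi>1$, the same holds for (21).*

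*Proof.* Dividing the objective by $\mu$ replaces $(\mu,r,\phi)$ by $(1,r/\mu,\mu\phi)$ and preserves the hypotheses. So assume $\mu=1$. Choose a rational $\rho$ with

$$\frac1{1+2\phi}<\rho<\min\{r,1\}.$$

*A group with two states.* For a group of $M$ variables, let $\Phi_M(y)$ be the least value of $\frac1M\sum_i(x_i^2+f_iz_i)$ subject to the on-off constraints and $\frac1M\sum_ix_i=y$. If $pM$ indicators are on, it is best to choose the cheapest ones and to give each corresponding $x_i$ the value $y/p$. Thus

$$\Phi_M(y)=\min\{y^2/p+C_M(p)\mid y\le p\le1,\ pM\in\mathbb Z\},$$

where $MC_M(p)$ is the sum of the $pM$ smallest costs and $0/0=0$. Define

$$C(p)=\Big(1-\frac1\phi\Big)p+\frac{p^2}{2\phi},\qquad \Phi(y)=\min_{y\le p\le1}\{y^2/p+C(p)\}.$$

The function $\Phi$ is continuous on $[0,1]$. By the Glivenko–Cantelli theorem, $C_M-C$ tends to zero uniformly on the grid, almost surely. Rounding $p$ up to the grid does not increase $y^2/p$ and changes $C(p)$ by $O(1/M)$. Bounded convergence now gives

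$$\mathbb E\sup_y|\Phi_M(y)-\Phi(y)|\to0\qquad(M\to\infty). \tag{22}$$

For $\xi<1$ close to one, put $p=1-\phi(1-\xi^2)$ and $y=\xi p$. Then $y<p<1$ and $C'(p)=\xi^2=y^2/p^2$, so $p$ attains the convex minimum that defines $\Phi(y)$. Hence $\Phi'(y)=2\xi$, and

$$\Phi''(y)=\frac{2}{1-\phi+3\phi\xi^2}\longrightarrow\frac2{1+2\phi}<2\rho\qquad(\xi\to1).$$

So $\Phi(y)-\rho y^2$ is not convex, and some line supports it from below at more than one point. That is, for some $a$ the function

$$\Psi(y)=\Phi(y)-\rho y^2+ay$$

has smallest and largest minimizers $y_0<y_1$ on $[0,1]$. Let $\Psi^*$ be its minimum, and put $\bar y=(y_0+y_1)/2$ and $d=(y_1-y_0)/2$.

*Encoding a cut.* Let $\delta=\delta_0d^2/4$. By compactness, we can choose a rational $\varepsilon>0$ such that $\rho+3\varepsilon/2<\min\{r,1\}$, and such that $\Psi(y)\ge\Psi^*+3\varepsilon$ whenever $y$ is at distance at least $\delta$ from $[y_0,y_1]$. For a graph $G=(V,E)$ with $m$ vertices and maximum degree three, define

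$$Z=\min_{y\in[0,1]^V}\Big\{\sum_{v\in V}\Psi(y_v)+\varepsilon\sum_{uv\in E}(y_u-\bar y)(y_v-\bar y)\Big\}.$$

We claim that

$$\big|Z-m\Psi^*-\varepsilon d^2\big(|E|-2\operatorname{mc}(G)\big)\big|\le3\varepsilon\delta m. \tag{23}$$

Assigning $y_0$ and $y_1$ to the two sides of a maximum cut gives the upper bound on $Z$. For the lower bound, project each $y_v$ onto $[y_0,y_1]$ in the second sum. One projection changes that term of the objective by at most $3\varepsilon$ times the distance moved. This is at most $3\varepsilon\delta$ if the distance is less than $\delta$, and at most $\Psi(y_v)-\Psi^*$ otherwise. On $[y_0,y_1]^V$ the second sum is multilinear, so its minimum is attained at a vertex of the box and equals $d^2(|E|-2\operatorname{mc}(G))$. This proves (23).

*The instance.* Create a group of $M$ variables for each $v\in V$. Set $Q_{ii}=1$. For $i\ne j$, set $Q_{ij}=-\rho/M$ within a group, $Q_{ij}=\varepsilon/(2M)$ between adjacent groups, and $Q_{ij}=0$ otherwise. The off-diagonal absolute row sums are less than $\min\{r,1\}$, so $Q\succ0$. For $i$ in group $v$, let $c_i$ be a rational within $1/M$ of $a-\varepsilon\bar y\deg(v)$.

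Let $Z_M$ be the optimal value of (1), and let $\Phi_{M,v}$ be the function $\Phi_M$ of group $v$. Writing the objective in terms of the group means gives

$$\Big|\frac{Z_M}M+\varepsilon|E|\bar y^2-Z\Big|\le\sum_{v\in V}\Big(\sup_y|\Phi_{M,v}(y)-\Phi(y)|+\frac2M\Big).$$

The term $2/M$ covers the rounding of $c$ and the diagonal terms omitted from $-\rho y_v^2$. By (22) and Markov's inequality, there is a constant $M$, independent of $G$, for which the right side is at most $\varepsilon\delta m$ with probability at least $19/20$. Together with (23), the value $Z_M$ then determines $\operatorname{mc}(G)$ within $2\delta m/d^2=\delta_0m/2$.

All real constants above are independent of $G$, so fixed rational approximations of them suffice for an estimate within $\delta_0m$. We sample the digits of $f$ on demand, run the assumed algorithm, and evaluate its solution. This gives such an estimate with probability greater than $2/3$, and hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

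For (21), the diagonal of $Q$ can be moved into $c$, since $z_i^2=z_i$. Choose $\rho$ with $1/(2\phi)<\rho<r$. Now $\Phi_M(y)=y+C_M(y)$ for $y$ on the grid, and $\Phi(y)=y+C(y)$ has $\Phi''=1/\phi<2\rho$. Restricting the group means to the grid changes $Z$ by $O(m/M)$. The rest of the argument is unchanged, with $\varepsilon$ chosen so that $\rho+3\varepsilon/2<r$. In this case the theorem is to be read for the class of Corollary 3.1, that is, for all symmetric $Q$ with the stated row sums. If $2\mu\phi>1$, we can also keep $\rho+3\varepsilon/2<1$, and the hard instances are then positive definite with diagonal $\mu$ as well. □

The hard instances have a bounded number of nonzeros per row, and their fixed costs are nonnegative when $\mu\phi\ge1$. Thus allowing $Q$ to be dense does not move the threshold.

## 5 Conclusions

With random fixed costs, a distance from block-diagonal that does not shrink with the dimension is enough to find the exact optimum of (1), with high probability and in polynomial time. For blocks of size one the boundary is $r(1/\mu+2\phi)=1$, and for binary quadratic programs with arbitrary symmetric $Q$ it is $2r\phi=1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For larger blocks, condition (3) is sufficient, and Theorem 4.1 shows that it is necessary only up to a factor depending on $k$ and $\Lambda/\mu$.

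The algorithm gives no certificate of optimality, and its exponent is large and grows as the threshold is approached. We have not treated the threshold itself, or side constraints such as the budget and cardinality constraints in [12]. It is also open whether a second-order cone relaxation of polynomial size, built from $Q$ alone, is exact with high probability throughout the range (4).
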